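\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks=true,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Per}{Per}
\DeclareMathOperator{\Lip}{Lip}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\area}{area}
\DeclareMathOperator{\dv}{div}

\title{Annealing without Noise: Learning Rate Decay on Multiscale Piecewise Quadratic Losses}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A multiscale loss can have local minima next to every point, and the usual account of how a large learning rate gets past them relies on gradient noise. We show that gradient descent (GD) can do this with no randomness other than its initialization. We consider piecewise quadratic losses that are sharp on a fixed subspace and have a bounded number of kinks in every small ball. While a nonincreasing learning rate stays far enough above the stability threshold, GD averages out the structure of the loss in the sharp directions below a length proportional to the learning rate. This holds for any number of steps.
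We give two applications. (1) On a lattice of narrow wells whose floors follow a smooth periodic function, GD with decay converges to simulated annealing as the wells shrink at a suitable rate. (2) Consider noisy linear regression modulo one with independent $\alpha$-stable features, where $2-\sqrt2<\alpha<1$ and the sample size $N$ exceeds a polynomial in the dimension. Learning rates below the inverse sharpness are trapped from every initial point. A polynomial decay schedule reaches the statistically optimal error $N^{-1/\alpha}$ in $N^{2/\alpha-2}$ steps, up to factors polynomial in the dimension and $\log N$. In fixed dimension, no nonincreasing schedule with vanishing step lengths learns in $o(N^{2/\alpha-2})$ steps.
\end{abstract}

\section{Introduction}

Ma, Kunin, Wu and Ying~\cite{ma} observed that neural network losses have structure on many scales, and traced this to training data of different magnitudes. They proposed that it is the reason why learning rate decay helps even full-batch gradient descent (GD): a large learning rate travels along the large valleys, and a small one settles into the small valleys.

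In their examples the small scales sit at the bottom of the large ones. A harder situation arises when small scales cover the whole landscape. The gradient is then dominated by the finest scale, and at a single point it says almost nothing about the large valleys. A stable learning rate stops at a nearby local minimum. An unstable one gives a chaotic trajectory, and it is not clear that this trajectory goes downhill. For stochastic methods one argues that fresh noise averages the fine scales away. GD has no fresh noise. Its errors are a fixed function of its position, and a slight correlation between the two could outweigh the signal.

In this work we bound that correlation. For a class of piecewise quadratic losses, the instability of GD keeps the distribution of the iterate spread out on a length $s$ proportional to the learning rate. As a result, the fine scales affect the mean motion only through their \textbf{difference quotients at distance $s$}, however large their derivatives are. Decreasing the learning rate decreases $s$, so that the landscape is resolved one scale after another.

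Our contributions are the following.
\begin{enumerate}
\item We prove this averaging property for any number of steps, with constants that depend on the number of sharp directions and not on the number of parameters (Theorem~\ref{thm:smooth}). It needs a fixed sharp subspace, a local bound on the number of kinks, a random initialization, and a nonincreasing learning rate well above the stability threshold. A version with an error that grows in time holds for smooth losses (Theorem~\ref{thm:c3}).

\item On a two-scale landscape built over any smooth periodic function, we show that GD with decay converges to simulated annealing as the scales separate at a suitable rate. It then finds a nearly global minimum (Theorem~\ref{thm:anneal}).

\item When the coarse landscape slopes towards one point, we give a nonasymptotic guarantee for decay through arbitrarily many scales (Theorem~\ref{thm:decay}).

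\item We analyze a $d$-dimensional learning problem whose scales come from the data: noisy regression modulo one with $\alpha$-stable features, $2-\sqrt2<\alpha<1$, and at least polynomially many samples. Small learning rates are trapped forever (Theorem~\ref{thm:trap}). Polynomial decay attains the optimal statistical rate up to powers of $d\log N$ (Theorem~\ref{thm:main}). Constant rates up to $1$ need polynomially more steps for that accuracy. For fixed $d$, our number of steps is optimal up to logarithms among nonincreasing schedules with vanishing step lengths (Theorem~\ref{thm:lower}).
\end{enumerate}

\paragraph{Related works.}
The closest work is that of Kong and Tao~\cite{kong}, who introduced the idea that unresolved small scales act on GD as noise. They compare GD with a stochastic iteration as the small scale tends to zero at a fixed learning rate, and relate its statistics to a Gibbs distribution. Our Theorems~\ref{thm:smooth} and~\ref{thm:decay} are quantitative statements about one fixed loss. They need no gap between the scales, and they allow the learning rate to pass through them. This makes an optimization guarantee for an empirical loss possible. Lim, Wan and \c{S}im\c{s}ekli~\cite{lim} obtain stochastic limits for GD driven by an added chaotic perturbation. Mohtashami, Jaggi and Stich~\cite{moh} give a class of functions on which a large step escapes a local minimum. The theory of the edge of stability~\cite{cohen,damian,litman} concerns sharpness near $2/\eta$, and chaos at larger steps is studied in~\cite{chen,liang}.

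With injected randomness, smoothing is well understood. It has been used to explain SGD~\cite{kly}, to optimize functions that are uniformly close to benign ones~\cite{zlc,jin}, and to design graduated optimization~\cite{hazan}. Ozgul et al.~\cite{ozgul} show that learning rate decay can accelerate SGD exponentially. All these algorithms draw new randomness at every step.

Our tools come from dynamical systems. Lemma~\ref{lem:growth} is a version, with explicit constants, of the Lasota--Yorke inequality~\cite{ly} and the growth lemmas of hyperbolic dynamics~\cite{cm}. Using such estimates for averaging and diffusion limits is also classical~\cite{dol,ms}.

\paragraph{Organization of the paper.}
Section~\ref{sec:smooth} proves the averaging property. Section~\ref{sec:anneal} applies it to separate scales, and Section~\ref{sec:decay} to a continuum of scales. Section~\ref{sec:data} treats the loss generated by heavy-tailed data, and Section~\ref{sec:summary} concludes.

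\section{Large learning rates and the scale that GD sees}\label{sec:smooth}

We study the iteration
\begin{equation}\label{eq:gd}
w_{t+1}=w_t-\eta_t\nabla L(w_t).
\end{equation}
Unless stated otherwise, the schedule $\eta_t$ is positive, nonincreasing and independent of $w_0$. We write $|\cdot|$ for the Euclidean norm or the volume of a set, and $\|\cdot\|$ for the operator norm.

\subsection{Piecewise quadratic losses}

Split the parameter as $w=(u,v)\in\RR^k\times\RR^{d-k}$, where $u$ collects the sharp directions. The case $k=d$ is allowed.

\begin{definition}\label{def:sharp}
A continuous function $L$ is \emph{$(\lambda,\kappa,h)$-sharp} if $\RR^d$ has a locally finite partition into convex polyhedral cells with two properties.
\begin{enumerate}
\item On each cell $L$ is a quadratic polynomial with $\|(\nabla^2_{uu}L)^{-1}\|\le1/\lambda$ and $\|\nabla^2_{uv}L\|,\|\nabla^2_{vv}L\|\le\lambda/8$.
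\item The facets that meet any given ball of radius $h$ lie in at most $\kappa$ hyperplanes, where $\kappa\ge1$.
\end{enumerate}
\end{definition}

The square loss of a ReLU network is continuous and piecewise quadratic in the weights of any one layer. The two properties are additional assumptions. At a boundary point, $\nabla L$ denotes the gradient of the cell that one enters by moving in a fixed direction parallel to no facet.

Let $v_0$ be fixed, and let $u_0$ be uniform in a cube of side $2a$. We call a learning rate $\eta$ \emph{large} if $\eta\lambda\ge4(1+\kappa)$. The \emph{resolution} at step $t$ is
\begin{equation}\label{eq:res}
s_t=\min\Big\{g\eta_t,\ \frac ak\Big\},\qquad g=\frac{\lambda h}{8\kappa k}.
\end{equation}
A \emph{patch} is the law of $(u,Su+c)$, where $u$ is uniform in a convex polytope $Q\subset\RR^k$ of positive volume and $\|S\|\le1$. Its \emph{ratio} is $\Per(Q)/|Q|$, where $\Per$ denotes surface area. Kinks cut patches into pieces, and the instability stretches the pieces. The next lemma shows that stretching wins.

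\begin{lemma}\label{lem:growth}
Let $L$ be $(\lambda,\kappa,h)$-sharp, and let $\eta_0,\dots,\eta_{t-1}$ be large. Then the law of $w_t$ is a finite mixture of patches whose mean ratio $Z_t$ is at most $1/s_t$.
\end{lemma}

\begin{proof}
At $t=0$ there is one patch, of ratio $k/a$. We follow one patch through a step with a large learning rate $\eta$.

The cells cut $Q$ into convex polytopes $Q_i$, up to a null set. Let $\Gamma$ be the union of their boundaries in the interior of $Q$. A ball $B\subset\RR^k$ of radius $h/2$ lifts into a ball of radius $h$, so $\Gamma\cap B$ lies in at most $\kappa$ hyperplanes of $\RR^k$. A hyperplane section of a convex body has at most half of its surface area. Hence
\[
\area(\Gamma\cap B)\le\frac\kappa2\Per(Q\cap B)\le\frac\kappa2\big(\area(\partial Q\cap B)+\area(Q\cap\partial B)\big).
\]
Integrate over the center of $B$ and divide by $|B|$. Since $\Per(B)/|B|=2k/h$, we get
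\[
\sum_i\frac{|Q_i|}{|Q|}\,\frac{\Per(Q_i)}{|Q_i|}\le\frac{\Per(Q)+2\area(\Gamma)}{|Q|}\le(1+\kappa)\frac{\Per(Q)}{|Q|}+\frac{2\kappa k}h .
\]

On each piece the GD map is affine. It sends a tangent vector $(\xi,S\xi)$ to a vector $(\xi',\xi'')$ with
\[
|\xi'|\ge\Big(\frac{7\eta\lambda}8-1\Big)|\xi|\ge\frac{\eta\lambda}2|\xi|\ge\Big(1+\frac{\eta\lambda}4\Big)|\xi|\ge|\xi''| .
\]
So the image is again a patch, and its polytope is a translate of $AQ_i$ with $\|A^{-1}\|\le2/(\eta\lambda)$. The matrix $A$ multiplies volume by $|\det A|$ and surface area by at most $|\det A|\,\|A^{-1}\|$. Therefore
\[
Z_{t+1}\le\frac2{\eta_t\lambda}\Big((1+\kappa)Z_t+\frac{2\kappa k}h\Big)\le\frac{Z_t}2+\frac1{2g\eta_t}.
\]
By induction, $Z_{t+1}\le1/s_t\le1/s_{t+1}$.
\end{proof}

When $k=d$, the lemma gives, for bounded $f$, any $y\in\RR^d$ and any $r>0$,
\begin{equation}\label{eq:shift}
|\EE f(w_t+y)-\EE f(w_t)|\le\|f\|_\infty\frac{|y|}{s_t},\qquad \PP(|w_t-y|\le r)\le\frac r{s_t}.
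\end{equation}
Indeed, $|Q\triangle(Q+y)|\le|y|\Per(Q)$, and a slab of width $2r$ meets $Q$ in volume at most $r\Per(Q)$.

Now let $V$ be a candidate for the coarse landscape. We assume that $V$ is $C^1$. When $k=d$, it is enough that $V$ is continuous with a locally integrable weak gradient. Put $U=L-V$ and
\begin{equation}\label{eq:b}
b(s)=\frac1s\sup_{|w-w'|\le2s}|U(w)-U(w')|+\sup|\nabla_vU| .
\end{equation}
The last term is absent when $k=d$. The derivatives of $U$ in the sharp directions do not appear.

\begin{theorem}\label{thm:smooth}
Under the assumptions of Lemma~\ref{lem:growth}, every bounded Lipschitz vector field $\Phi$ satisfies
\begin{equation}\label{eq:main}
\big|\EE\,\Phi(w_t)\cdot\big(\nabla L(w_t)-\nabla V(w_t)\big)\big|\le4k\,b(s_t)\big(\|\Phi\|_\infty+s_t\Lip\Phi\big).
\end{equation}
\end{theorem}

\begin{proof}
Write $s=s_t$ and $b=b(s)$, and fix a patch. Let $f(u)=U(u,Su+c)$ and $\phi(u)=\Phi_u(u,Su+c)$. Almost everywhere on the patch,
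\[
\Phi\cdot\nabla U=\phi\cdot\nabla f+(\Phi_v-S\Phi_u)\cdot\nabla_vU,
\]
and the last term is at most $2b\|\Phi\|_\infty$ in absolute value.

Let $\bar f(u)$ be the average of $f$ over $u+B_s$, where $B_s\subset\RR^k$ is the ball of radius $s$. By~\eqref{eq:b}, $|f(u+y)-f(u)|\le bs$ for $|y|\le s$. Thus $|f-\bar f|\le bs$, and
\[
|\nabla\bar f(u)|=\frac1{|B_s|}\Big|\int_{\partial B_s}\big(f(u+y)-f(u)\big)\frac ys\,dy\Big|\le kb .
\]
Since $|\dv\phi|\le2k\Lip\Phi$, the divergence theorem on $Q$ gives
\[
\frac1{|Q|}\Big|\int_Q\phi\cdot\nabla(f-\bar f)\Big|\le bs\Big(\|\Phi\|_\infty\frac{\Per(Q)}{|Q|}+2k\Lip\Phi\Big).
\]
Average over the patches and use $sZ_t\le1$. The total is at most $(k+3)b\|\Phi\|_\infty+2kbs\Lip\Phi$.
\end{proof}

The proofs use the assumptions on $L$ and $U$ only within distance $2s_0+2h$ of the points that the iterates can reach. We will restrict Definition~\ref{def:sharp} and the suprema in~\eqref{eq:b} accordingly.

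\begin{remark}
Theorem~\ref{thm:smooth} plays the role that unbiasedness plays for SGD. For example, let $|\nabla L|\le G$, and let $\nabla V$ be $M$-Lipschitz and bounded by $A$. Taylor's formula and~\eqref{eq:main} with $\Phi=\nabla V$ give
\[
\sum_{t<T}\eta_t\EE|\nabla V(w_t)|^2\le\EE V(w_0)-\inf V+\sum_{t<T}\Big(\frac M2\eta_t^2G^2+4k\eta_tb(s_t)(A+Ms_t)\Big).
\]
Apart from the last term, this is the usual nonconvex bound for SGD on $V$.
\end{remark}

\subsection{A smooth setting}

The Hessian of a smooth oscillating loss degenerates in places, and there the GD map need not stretch. We can still obtain~\eqref{eq:main} by discarding the trajectories that visit these places. We take $k=d$.

\begin{theorem}\label{thm:c3}
Let $L$ be $C^3$ with an $M$-Lipschitz Hessian, and let $V$ be $C^1$. Suppose that the set where the least singular value $\sigma_{\min}(\nabla^2L)$ is below $2\lambda$ fills at most a fraction $\theta$ of every ball of radius $h$. Suppose $\eta_r\lambda\ge4$ for $r<t$, and redefine $s_r=\min\{\eta_r\lambda^2/(12dM),\,a/d\}$. Then~\eqref{eq:main} holds with the additional error
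\[
\|\Phi\|_\infty\,\sup|\nabla U|\ \sum_{r<t}\big(\theta+h/s_r\big).
\]
\end{theorem}

\begin{proof}
Let $\chi=\min\{1,(\sigma_{\min}(\nabla^2L)/\lambda-1)_+\}$, which is $M/\lambda$-Lipschitz. Let $q_0$ be the initial density, and let $q_{r+1}$ be the image of $\chi q_r$ under $F(w)=w-\eta_r\nabla L(w)$. Then $q_r$ is dominated by the law of $w_r$. Let $Z_r$ be the total variation of $\nabla q_r$.

On the support of $\chi$, the matrix $J=(DF)^{-1}$ satisfies $\|J\|\le2/(\eta_r\lambda)$ and $\|\partial_iJ\|\le4M/(\eta_r\lambda^2)$. For a smooth field $\psi$ with $|\psi|\le1$,
\[
(\dv\psi)\circ F=\dv\big(J\,\psi\circ F\big)-\sum_{i,j}(\partial_iJ_{ij})\,\psi_j\circ F .
\]
Integrating against $\chi q_r$ and taking the supremum over $\psi$ gives
\[
Z_{r+1}\le\frac2{\eta_r\lambda}\Big(Z_r+\frac M\lambda\Big)+\frac{4dM}{\eta_r\lambda^2}\le\frac{Z_r}2+\frac1{2s_r}.
\]
Hence $Z_r\le1/s_r$. Averaging $q_r$ over balls of radius $h$ changes it by at most $hZ_r$ in $L^1$. So the mass $\int(1-\chi)q_r$ discarded at step $r$ is at most $\theta+h/s_r$. The integration by parts in the proof of Theorem~\ref{thm:smooth} applies to $q_t$, and the discarded mass gives the additional error.
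\end{proof}

\section{The separate scales and simulated annealing}\label{sec:anneal}

Our first application is a landscape with two scales. Let $V$ be any smooth $\ZZ^d$-periodic function. We cover it with narrow wells:
\begin{equation}\label{eq:wells}
L(w)=\min_{z\in h\ZZ^d}\Big\{V(z)+\frac\lambda2|w-z|^2\Big\}.
\end{equation}
The gradient is $\lambda(w-z)$, where $z$ is the center of the current well. The algorithm therefore never evaluates $\nabla V$. It can learn about $V$ only from small displacements of the ridges between wells.

Let $\beta$ be a smooth, positive, nondecreasing function. Define a schedule and a clock by
\begin{equation}\label{eq:cool}
\eta_t=\frac{24}{(\lambda h)^2\beta(\tau_t)},\qquad\tau_{t+1}=\tau_t+\frac{\eta_t}{\beta(\tau_t)},\qquad\tau_0=0 .
\end{equation}

\begin{theorem}\label{thm:anneal}
Fix $d$, $V$, $\beta$ and $\bar\tau>0$. Let $h\to0$ with $\lambda h\to\infty$ and $\lambda^2h^3\to0$. Run GD on~\eqref{eq:wells} with the schedule~\eqref{eq:cool} and $w_0$ uniform in $[0,1]^d$. Let $T$ be the first step with $\tau_T\ge\bar\tau$. Then $w_T$ converges in law, modulo $\ZZ^d$, to $X_{\bar\tau}$, where $X_0$ is uniform and
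\[
dX_\tau=-\beta(\tau)\nabla V(X_\tau)\,d\tau+\sqrt2\,dB_\tau .
\]
In particular, let $\beta(\tau)=c^{-1}\log(2+\tau)$ with $c>\max V-\min V$. For every $\delta>0$ there is a $\bar\tau$ such that $\PP(L(w_T)\le\inf L+\delta)\ge1-\delta$ for all small $h$. In contrast, for small $h$, a schedule with all $\eta_t\le1/\lambda$ never leaves its initial well.
\end{theorem}

\begin{proof}
The wells are convex polyhedra, since the quadratics in~\eqref{eq:wells} differ by affine functions. Comparing the minimizing $z$ with its lattice neighbors gives $|w_j-z_j|\le h/2+\|\nabla V\|_\infty/\lambda$ for each $j$. Thus each well lies between two cubes centered at $z$, both of side $h(1+o(1))$. A step with $\eta\le1/\lambda$ moves along the segment from $w$ to $z$, which proves the last claim.

The same description shows that $L$ is $(\lambda,O(1),h)$-sharp with $k=d$, that $|\nabla L|=O(\lambda h)$, and that $|L-V|=O(\lambda h^2)=o(1)$. It also shows that the average of $\nabla L\nabla L^\top$ over any axis-parallel cube of side $h$ is $(\lambda h)^2(I/12+o(1))$.

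For $t\le T$, the product $\eta_t\lambda$ is of order $1/(\lambda h^2)$, so the learning rates are large. The resolution $s_t$ is of order $1/(\lambda h)$. Hence $b(s_t)=O(\lambda^2h^3)\to0$ and $h/s_t\to0$.

Let $\psi(\tau,w)$ be smooth and periodic in $w$. Theorem~\ref{thm:smooth} and~\eqref{eq:shift} give, uniformly in $t\le T$,
\[
\EE\,\nabla\psi\cdot\nabla L=\EE\,\nabla\psi\cdot\nabla V+o(1),\qquad
\EE\,\nabla L^\top\nabla^2\psi\,\nabla L=\frac{(\lambda h)^2}{12}\big(\EE\Delta\psi+o(1)\big),
\]
with all functions evaluated at $(\tau_t,w_t)$. Since $(\eta_t\lambda h)^3=o(\eta_t)$, Taylor's formula yields
\[
\EE\psi(\tau_{t+1},w_{t+1})-\EE\psi(\tau_t,w_t)=(\tau_{t+1}-\tau_t)\Big(\EE\big[\partial_\tau\psi-\beta\nabla V\cdot\nabla\psi+\Delta\psi\big]+o(1)\Big).
\]
Choose $\psi$ to make the bracket vanish, with prescribed smooth data at $\bar\tau$. Sum over $t<T-1$, and note that the last step has length $o(1)$. This proves the convergence in law.

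For the logarithmic choice of $\beta$, Holley, Kusuoka and Stroock~\cite{hks} proved that $V(X_\tau)\to\min V$ in probability on a compact manifold whenever $c$ exceeds the critical depth of $V$. That depth is at most $\max V-\min V$. Since $L\to V$ uniformly, the remaining claim follows.
\end{proof}

\section{A continuum of scales and learning rate decay}\label{sec:decay}

We now keep the loss fixed and let the learning rate pass through its scales. Suppose that the coarse landscape slopes towards a point $w^*$. We confine the iterate to a shrinking ball around $w^*$. The strength $\mu_t$ of the slope may depend on the radius, which allows subquadratic growth.

\begin{theorem}\label{thm:decay}
Let $L$ be $(\lambda,\kappa,h)$-sharp, and let $\eta_0,\dots,\eta_{T-1}$ be large. Let $\rho_0\ge\dots\ge\rho_T>0$. Suppose that for each $t<T$,
\begin{gather*}
|\nabla L(w)|\le G\quad\text{and}\quad(w-w^*)\cdot\nabla V(w)\ge\mu_t|w-w^*|^2\qquad\text{for }|w-w^*|\le\rho_t,\\
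\rho_{t+1}^2\ge\max\{1-2\eta_t\mu_t,\,1/4\}\,\rho_t^2,\qquad s_t\le\rho_t .
\end{gather*}
Then
\begin{equation}\label{eq:decay}
\PP(|w_T-w^*|\ge\rho_T)\le\frac{2\EE|w_0-w^*|^2}{\rho_0^2}+\sum_{t<T}\Big(\frac{8\eta_t^2G^2}{\rho_t^2}+\frac{256k\,\eta_tb(s_t)}{\rho_t}\Big).
\end{equation}
\end{theorem}

\begin{proof}
Let $e_t=w_t-w^*$, $r_t=|e_t|^2/\rho_t^2$ and $\varphi(r)=1-(1-r)_+^2$. If $r_t<1$, the assumptions give
\begin{align*}
\rho_{t+1}^2(r_{t+1}-r_t)&=\Big(1-\frac{\rho_{t+1}^2}{\rho_t^2}\Big)|e_t|^2-2\eta_te_t\cdot\nabla L(w_t)+\eta_t^2|\nabla L(w_t)|^2\\
&\le-2\eta_te_t\cdot\nabla U(w_t)+\eta_t^2G^2 .
\end{align*}
The function $\varphi$ is concave, and $\varphi'(r)=2(1-r)_+$. Hence, for every value of $r_t$,
\[
\varphi(r_{t+1})-\varphi(r_t)\le\rho_{t+1}^{-2}\big(-2\eta_t\Phi(w_t)\cdot\nabla U(w_t)+2\eta_t^2G^2\big),
\]
where $\Phi(w)=\varphi'(|w-w^*|^2/\rho_t^2)(w-w^*)$. We have $\|\Phi\|_\infty\le2\rho_t$ and $\Lip\Phi\le6$. By Theorem~\ref{thm:smooth}, $|\EE\,\Phi\cdot\nabla U|\le32k\rho_tb(s_t)$. Sum over $t$, and use $\mathbf 1\{r\ge1\}\le\varphi(r)\le2r$.
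\end{proof}

The two terms in the sum pull in opposite directions. Halving the radius takes about $1/(\eta\mu)$ steps. Over these steps the first term is small if $\eta G^2\ll\mu\rho^2$, which bounds the learning rate from above. The second is small if $kb(g\eta)\ll\mu\rho$. For a rough loss $b(s)$ grows as $s$ decreases, so this bounds the learning rate from below. A good schedule stays between the two bounds as $\rho$ shrinks.

\section{A multiscale loss generated by training data}\label{sec:data}

In~\cite{ma}, three ReLU neurons with a shared weight produce one notch, and data of different magnitudes turn it into a multiscale loss. We repeat the notch periodically. The resulting function $\dist(z,\ZZ)$ is, on any bounded interval, a two-layer ReLU network. Put $\ell(z)=\frac12\dist(z,\ZZ)^2$ and
\begin{equation}\label{eq:model}
L(w)=\frac1N\sum_{i=1}^N\ell(x_i\cdot w-y_i),\qquad y_i=x_i\cdot w^*+\zeta_i\pmod 1 .
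\end{equation}
Here $w^*\in[-1,1]^d$, and $\zeta_i\sim\mathcal N(0,\sigma^2)$ with $\sigma>0$. The features $x_{ij}$ are symmetric $\alpha$-stable, with $\EE\cos(rx_{ij})=\exp(-|r|^\alpha/d)$. All these variables are independent. We use the standard fact that $\PP(|x_{ij}|>r)$ is of order $r^{-\alpha}/d$ for $r\ge d^{-1/\alpha}$. The initialization is uniform in $[-1,1]^d$, and $V=\EE L$ is the population loss.

Throughout the section we fix $\sigma$, a failure probability $\eps$, and
\[
2-\sqrt2<\alpha<1,\qquad\text{so that}\qquad\nu:=2\alpha-1-\alpha^2/2>0 .
\]
Constants $c,C$ depend only on $\alpha,\sigma,\eps$. We write $A\lesssim B$ for $A\le C(d\log N)^CB$, and $A\approx B$ if also $B\lesssim A$. We assume $N\ge C_0d^{C_0}$ for a sufficiently large constant $C_0$, so that the powers of $N$ below dominate all hidden factors. The largest features have size about
\[
R=N^{1/\alpha}.
\]

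\subsection{The landscape}

The population loss has no spurious minima, and it grows subquadratically with exponent $\alpha$.

\begin{lemma}\label{lem:pop}
Let $e=w-w^*$ and $m(e)=\frac1d\sum_j|e_j|^\alpha$. Then $V(w)=F(m(e))$, where $c\exp(-Cm)\le F'(m)\le C$. In particular, $e\cdot\nabla V(w)=\alpha m(e)F'(m(e))$ almost everywhere.
\end{lemma}

\begin{proof}
We have $\ell(z)=\frac1{24}+\sum_{n\ge1}(-1)^n\cos(2\pi nz)/(2\pi^2n^2)$. Taking expectations shows that $V=F(m)$, with
\[
F'(m)=\sum_{n\ge1}(-1)^{n+1}\frac{(2\pi n)^\alpha}{2\pi^2n^2}\exp\big(-(2\pi n)^\alpha m-2\pi^2n^2\sigma^2\big).
\]
The terms alternate and decrease in size, and the second is at most half of the first.
\end{proof}

The empirical loss is close to $V$ in value but is very sharp. Its kinks are the hyperplanes $x_i\cdot w-y_i\in\ZZ+\frac12$. Away from them its Hessian is the constant matrix $\Sigma=\frac1N\sum_ix_ix_i^\top$. Let $\Omega$ be the ball of radius $N^{10}$ around the origin.

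\begin{lemma}\label{lem:data}
With probability at least $1-\eps$ over the data, the following hold.
\begin{enumerate}
\item[(a)] $\sum_i|x_i|\le CR$. Hence $|\nabla L|\le G:=CR/N$.
\item[(b)] $\max_i|x_{ij}|\gtrsim R$ for every $j$, and all eigenvalues of $\Sigma$ are $\approx R^2/N$.
\item[(c)] Every ball of radius $1/R$ centered in $\Omega$ meets at most $Cd\log N$ kinks.
\item[(d)] $|U(w)-U(w')|\lesssim\sqrt{\min\{|w-w'|^\alpha,1\}/N}+1/N$ for all $w,w'\in\Omega$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) With probability $1-\eps/4$ no feature exceeds $CR$. The features truncated at that level have total expected size at most $CNR^{1-\alpha}=CR$. Apply Markov's inequality.

(b) Fix $j$. A sample has $|x_{ij}|\ge(cN/(d\log N))^{1/\alpha}$ and all other entries at most $C$ with probability at least $3\log N/N$. So with high probability there is such a sample for every $j$. These $d$ samples form a matrix with diagonal entries of size $\gtrsim R$ and off-diagonal part of norm at most $Cd$. This bounds $\Sigma$ from below, and (a) bounds it from above.

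(c) Modulo one, $\zeta_i$ has a bounded density. Thus sample $i$ has a kink in a fixed ball of radius $2/R$ with probability at most $C\EE\min\{1,|x_i|/R\}\le C/N$. Take a $1/R$-net of $\Omega$ with $N^{Cd}$ points. By Chernoff's bound, with high probability at most $Cd\log N$ samples have a kink in the ball around any net point. Each contributes at most $1+4|x_i|/R$ kinks. Now use (a).

(d) The difference of one sample loss at $w$ and at $w'$ is bounded by $\min\{1,|x_i\cdot(w-w')|\}$. Its first two absolute moments are therefore at most $C\min\{|w-w'|^\alpha,1\}$. Bernstein's inequality and a union bound prove the claim for all pairs in an $N^{-10}$-net of $\Omega$. It extends to $\Omega$ because $L$ is $G$-Lipschitz and $V$ is $\alpha$-H\"older.
\end{proof}

On this event $L$ is $(\lambda,\kappa,h)$-sharp in $\Omega$, with $k=d$ and deterministic parameters $\lambda\approx R^2/N$, $\kappa\approx1$ and $h=1/R$. Consequently
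\begin{equation}\label{eq:par}
g\approx\frac RN,\qquad b(s)\lesssim\bar b(s):=\frac1s\Big(\sqrt{s^\alpha/N}+\frac1N\Big).
\end{equation}
Whenever we apply Section~\ref{sec:smooth} below, the total path length $G\sum_t\eta_t$ is at most $N^5$. The iterates thus stay well inside $\Omega$.

Since $\alpha<1$, the gradient size $R/N$ grows with $N$. More data make the landscape rougher, and this stops GD in the classical step size regime.

\begin{theorem}\label{thm:trap}
With probability at least $1-2\eps$ over the data, every point of $\RR^d$ lies in a box of diameter $\lesssim N^{-1/\alpha}$ that is mapped into itself by every GD step with $\eta\le1/\|\Sigma\|$.
\end{theorem}

\begin{proof}
Let $\theta=(d\log N)^{-C_1}$ with $C_1$ large. Hidden factors in this proof do not depend on $C_1$. Put $H=1/(\theta R)$ and $I_j=\{i:|x_{ij}|\ge\theta R\}$. With probability at least $1-\eps$, for all $j$,
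\begin{equation}\label{eq:big}
|I_j|\lesssim\theta^{-\alpha},\qquad\sum_{i\notin I_j}|x_{ij}|\lesssim\theta^{1-\alpha}R,\qquad|x_{il}|\le\sqrt R\quad(i\in I_j,\ l\ne j).
\end{equation}
The first two bounds follow from Markov's inequality. The third fails with probability $\lesssim\theta^{-\alpha}N^{-1/2}$. We also assume the event of Lemma~\ref{lem:data}.

Fix any point $w$ and a coordinate $j$, and consider
\[
f(z)=\sum_{i\in I_j}x_{ij}\,\ell'(x_i\cdot w-y_i+x_{ij}z).
\]
We have $|f|\le CR$. Between its jumps $f$ is linear, with slope $\sum_{I_j}x_{ij}^2\gtrsim R^2$. The number of jumps in $[-2H,2H]$ is at most $|I_j|+4H\sum_i|x_{ij}|\lesssim RH$. A linear function of slope $A$ has $L^1$ norm at least $Ar^2/4$ on an interval of length $r$. The Cauchy--Schwarz inequality then gives the first of the bounds
\[
\int_0^H|f|\gtrsim RH,\qquad\Big|\int_0^Hf\Big|\le|I_j|\lesssim\theta^{1-\alpha}RH ,
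\]
and the second holds because $\ell$ is bounded. For large $C_1$ it follows that $f\gtrsim R$ on a subset of $[0,H]$ of measure $\gtrsim H$. The points within $\theta/R$ of a jump have measure $\lesssim\theta H$. So there is a point $z_j^+\in[0,H]$ with $f(z_j^+)\gtrsim R$ at which all the arguments of $\ell'$ are at least $\theta^2$ away from $\ZZ+\frac12$.

Now move the other coordinates by at most $H$ each. By~\eqref{eq:big}, these arguments change by at most $dH\sqrt R$, which is much less than $\theta^2$. No jump is crossed, and the sum changes by at most $C\theta^2R$. The samples outside $I_j$ contribute $\lesssim\theta^{1-\alpha}R$ to $N\partial_jL$. Hence $\partial_jL>0$ at all these points. In the same way we find $z_j^-\in[-H,0]$ for which $\partial_jL<0$.

Consider the box $\prod_j[w_j+z_j^-,\,w_j+z_j^+]$. With the other coordinates fixed, the $j$th coordinate of the GD map is nondecreasing in the $j$th coordinate of its argument. Indeed, its slope is $1-\eta\Sigma_{jj}\ge0$ and its jumps are upward. It decreases the upper endpoint and increases the lower endpoint. So the box is invariant.
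\end{proof}

\subsection{Learning rate decay finds the bottom of the landscape}

We now start with a learning rate that is $\approx N$ times the stability threshold $2/\|\Sigma\|$, and decay it polynomially.

\begin{theorem}\label{thm:main}
There are $\eta_0\approx N^{2-2/\alpha}$ and $T\approx N^{2/\alpha-2}$, not depending on the data or on $w^*$, with the following property. On the event of Lemma~\ref{lem:data}, GD with
\[
\eta_t=\eta_0\Big(1-\frac tT\Big)^{\alpha/(2-2\alpha)},\qquad0\le t<T,
\]
satisfies, with probability at least $1-\eps$ over $w_0$,
\[
|w_T-w^*|\lesssim N^{-1/\alpha},\qquad V(w_T)-\min V\lesssim\frac1N,\qquad L(w_T)-\min_\Omega L\lesssim\frac1N .
\]
\end{theorem}

\begin{proof}
Let $\rho_0^2=24d/\eps$, so that the first term in~\eqref{eq:decay} is at most $\eps/3$. For $|e|\le\rho\le\rho_0$ we have $|e|^\alpha/d\le m(e)\le(|e|^2/d)^{\alpha/2}\le C$. Lemma~\ref{lem:pop} then gives
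\[
e\cdot\nabla V\ge\mu(\rho)|e|^2,\qquad\mu(\rho)=c\rho^{\alpha-2}/d .
\]
Put $q=1/(2-2\alpha)$. With $\gamma\le1$ chosen below, define
\[
T=\Big\lceil\frac{qdG^2\rho_0^{2-2\alpha}}{c\gamma}\Big\rceil,\qquad\rho_t=\rho_0\Big(1-\frac tT\Big)^q,\qquad\eta_t=\frac{\gamma\rho_t^\alpha}{G^2},\qquad\mu_t=\mu(\rho_t).
\]
Then
\[
\frac q{T-t}\le\eta_t\mu_t\le\frac{2q}{T-t},\qquad\frac{\rho_{t+1}^2}{\rho_t^2}\ge1-\frac{2q}{T-t}\ge1-2\eta_t\mu_t .
\]
We have $\eta_t^2G^2/\rho_t^2=(\gamma d/c)\eta_t\mu_t$ and $\sum_t\eta_t\mu_t\le C\log T$. Take $\gamma$ to be a small constant multiple of $1/(d\log N)$. The terms $8\eta_t^2G^2/\rho_t^2$ then sum to at most $\eps/3$, and $\eta_0$ and $T$ have the stated orders.

It remains to check that the learning rate is large enough at each radius. Measure the radius in units of the finest scale, $n_t=R\rho_t$. Using $N=R^\alpha$ and~\eqref{eq:par}, we find that when $n_t\ge1$,
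\[
\eta_t\lambda\approx n_t^\alpha,\qquad s_t\approx\frac{n_t^\alpha}R,\qquad T-t\approx n_t^{2-2\alpha},\qquad
\frac{b(s_t)}{\mu_t\rho_t}\lesssim\frac{(R/N)\,n_t^{\alpha^2/2-\alpha}}{(R/N)\,n_t^{\alpha-1}}=n_t^{-\nu}.
\]
Let $t_1$ be the first step with $n_t\le\Lambda:=(d\log N)^{C_1}$. If $C_1$ is large, then for $t<t_1$ the learning rate is large, $s_t\le\rho_t$, and $\rho_{t+1}\ge\rho_t/2$. Moreover
\[
\sum_{t<t_1}\frac{256d\,\eta_tb(s_t)}{\rho_t}\lesssim\Lambda^{-\nu}\sum_{t<T}\eta_t\mu_t ,
\]
so the left side is at most $\eps/3$ for large $C_1$. By Theorem~\ref{thm:decay}, $|w_{t_1}-w^*|\le\Lambda/R$ with probability at least $1-\eps$.

There remain $T-t_1\lesssim1$ steps, each of length at most $\eta_{t_1}G\lesssim1/R$. This proves the first bound, and Lemma~\ref{lem:pop} gives the second.

For the third, $L(w_T)-L(w^*)\le G|w_T-w^*|\lesssim1/N$. For $w\in\Omega$ put $A=\min\{|w-w^*|^\alpha,1\}$. Lemma~\ref{lem:pop} gives $V(w)-V(w^*)\gtrsim A$, while $|U(w)-U(w^*)|\lesssim\sqrt{A/N}+1/N$. Maximizing over $A$ shows that $L(w^*)-L(w)\lesssim1/N$.
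\end{proof}

\begin{remark}
No estimator improves the exponent in $N^{-1/\alpha}$. For two parameters that differ by $\Delta$, the squared Hellinger distance between the laws of one sample is at most $C\EE\min\{1,(x_1\cdot\Delta)^2\}\le C|\Delta|^\alpha$. By Le Cam's two-point bound, $N$ samples cannot reliably distinguish them when $|\Delta|=cN^{-1/\alpha}$.
\end{remark}

\subsection{What happens without decay, or with early decay}

Finally we show that the decay and its duration are both needed.

\begin{theorem}\label{thm:lower}
\begin{enumerate}
\item[(a)] Assume the event of Lemma~\ref{lem:data}, and let $N^{-1/\alpha}\le r\le\eps/d$. If GD with a constant learning rate $\eta\le1$ has $\PP(|w_t-w^*|\le r)\ge3\eps$, then $t\gtrsim1/r$.
\item[(b)] Fix $d$ and let $N\to\infty$. Consider any nonincreasing schedules with $\eta_0=o(N^{1-1/\alpha})$, and any $T=o(N^{2/\alpha-2})$. Then, over the data and the initialization,
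\[
\limsup_{N\to\infty}\PP(|w_T-w^*|\le r)\le r\qquad\text{for every }r\in(0,1).
\]
\end{enumerate}
\end{theorem}

By (a), a constant learning rate needs $\gtrsim N^{1/\alpha}$ steps to match the accuracy of Theorem~\ref{thm:main}. This is more by a factor $N^{2-1/\alpha}$. The condition on $\eta_0$ in (b) says that the bound $\eta_0G$ on the length of one step tends to zero.

\begin{proof}
(a) We may assume $t\le R$. If $\eta$ is large and $g\eta\ge r/\eps$, then~\eqref{eq:shift} bounds the probability by $\eps$. Otherwise $\eta G\lesssim r$. Since $|w_0-w^*|\ge2\eps$ with probability at least $1-2\eps$, we must then have $t\eta G\ge\eps$.

(b) Let $D=\partial_1L$ and $\varsigma^2=\sum_ix_{i1}^2/(12N^2)$. Outside an event of probability $2\eps$, the conclusions of Lemma~\ref{lem:data} hold and $cR/N\le\varsigma\le CR/N$.

Fix $\delta>0$. We claim that there is a constant $\Lambda$ such that, for large $N$ and with probability at least $1-\delta$, the average of $D^2$ over every segment of length $\Lambda/R$ parallel to the first axis is within $\delta\varsigma^2$ of $\varsigma^2$. Indeed, since $\alpha<1$, the numbers $|x_{i1}|/R$ other than the $M$ largest have a sum that tends to zero in probability as $M\to\infty$, uniformly in $N$. The $M$ largest converge in law to a vector with a density, so their limits have pairwise irrational ratios. Sawtooth functions $\ell'$ with such frequencies have mean square $1/12$ and are orthogonal in the mean over long intervals, uniformly in their phases. For an interval of fixed length, these averages are continuous in the frequencies and phases. This proves the claim. We now condition on the data.

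Fix $0<p<2-1/\alpha$. Let $t_1$ be the first step with $s_t<N^p/R$, or $T$ if that comes earlier. The steps after $t_1$ have total length $\lesssim TN^p/R$, which tends to zero polynomially. Before $t_1$ the learning rates are large.

Let $\xi$ be a positive integer multiple of $\pi$. Put $Y_t=\xi(w_t-w^*)_1$ and $a_t=\EE\cos Y_t$, so that $a_0=0$. Taylor's formula gives
\[
a_{t+1}=a_t+\xi\eta_t\EE[D\sin Y_t]-\frac{\xi^2\eta_t^2}2\EE[D^2\cos Y_t]+O(\eta_t^3G^3).
\]
For $t<t_1$, the claim and~\eqref{eq:shift} give $\EE[D^2\cos Y_t]=\varsigma^2(a_t+O(\delta))$. Lemma~\ref{lem:pop} gives $|\partial_1V|\le C|e_1|^{\alpha-1}$, so $\partial_1V\sin Y_t$ is bounded. Theorem~\ref{thm:smooth} therefore gives $\EE[D\sin Y_t]=O(1+b(s_t))$.

The function $\bar b(s)$ decreases, $s\bar b(s)$ increases, and $\bar b(N/R)\le2R^{-\nu}$. Treating $s_t\ge N/R$ and $s_t<N/R$ separately, we get $\eta_tb(s_t)=o(\eta_t+N^2/R^2)$. Put $z_t=\xi^2\eta_t^2\varsigma^2/2=o(1)$. Since $\eta_t\le\delta z_t+O(N^2/(\delta R^2))$, we obtain
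\[
|a_{t+1}|\le(1-z_t)|a_t|+O(\delta z_t)+O\Big(\frac{N^2}{\delta R^2}\Big).
\]
By induction, $|a_{t_1}|\le O(\delta)+O(TN^2/(\delta R^2))=O(\delta)+o(1)$.

Let $N\to\infty$, then $\delta\to0$, and then $\eps\to0$. This shows that $\EE\cos Y_T\to0$ unconditionally, for every such $\xi$. Hence the symmetrized law of $(w_T-w^*)_1$ modulo $2$ tends to the uniform law, which proves (b).
\end{proof}

Part (b) combines with Theorem~\ref{thm:trap}. If such a schedule falls below $1/\|\Sigma\|$ within $o(N^{2/\alpha-2})$ steps, then no further training makes the excess population loss tend to zero. In this model, this proves the effect reported in~\cite{ma}: decaying too early does lasting harm to generalization.

\section{Summary}\label{sec:summary}

On sharp piecewise quadratic losses, GD with a large learning rate and a random initialization averages out the small scales by its own instability. Learning rate decay lowers the scale at which this averaging stops. For a lattice of narrow wells the resulting dynamics is simulated annealing. For a regression loss generated by heavy-tailed data, decay reaches the optimal statistical exponent although small learning rates are trapped everywhere.

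Several restrictions remain. The sharp subspace is fixed, and the learning rate must exceed the stability threshold by a factor that depends on the number of kinks. For smooth losses our error grows with time. The bound $\alpha>2-\sqrt2$ comes from our estimate of the bias, and we do not know whether decay succeeds for heavier tails.

\begin{thebibliography}{99}\small
\bibitem{chen} X. Chen, K. Balasubramanian, P. Ghosal and B. Agrawalla. From stability to chaos: analyzing gradient descent dynamics in quadratic regression. arXiv:2310.01687, 2023.
\bibitem{cm} N. Chernov and R. Markarian. \emph{Chaotic Billiards}. American Mathematical Society, 2006.
\bibitem{cohen} J. Cohen, S. Kaur, Y. Li, J. Z. Kolter and A. Talwalkar. Gradient descent on neural networks typically occurs at the edge of stability. \emph{ICLR}, 2021.
\bibitem{damian} A. Damian, E. Nichani and J. D. Lee. Self-stabilization: the implicit bias of gradient descent at the edge of stability. \emph{ICLR}, 2023.
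\bibitem{dol} D. Dolgopyat. Averaging and invariant measures. \emph{Moscow Mathematical Journal}, 5, 2005.
\bibitem{hazan} E. Hazan, K. Y. Levy and S. Shalev-Shwartz. On graduated optimization for stochastic non-convex problems. \emph{ICML}, 2016.
\bibitem{hks} R. Holley, S. Kusuoka and D. Stroock. Asymptotics of the spectral gap with applications to the theory of simulated annealing. \emph{Journal of Functional Analysis}, 83, 1989.
\bibitem{jin} C. Jin, L. T. Liu, R. Ge and M. I. Jordan. On the local minima of the empirical risk. \emph{NeurIPS}, 2018.
\bibitem{kly} R. Kleinberg, Y. Li and Y. Yuan. An alternative view: when does SGD escape local minima? \emph{ICML}, 2018.
\bibitem{kong} L. Kong and M. Tao. Stochasticity of deterministic gradient descent: large learning rate for multiscale objective function. \emph{NeurIPS}, 2020.
\bibitem{ly} A. Lasota and J. A. Yorke. On the existence of invariant measures for piecewise monotonic transformations. \emph{Transactions of the American Mathematical Society}, 186, 1973.
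\bibitem{liang} S. Liang and G. Mont\'ufar. Gradient descent with large step sizes: chaos and fractal convergence region. arXiv:2509.25351, 2025.
\bibitem{lim} S. H. Lim, Y. Wan and U. \c{S}im\c{s}ekli. Chaotic regularization and heavy-tailed limits for deterministic gradient descent. \emph{NeurIPS}, 2022.
\bibitem{litman} E. Litman. The origin of edge of stability. arXiv:2604.20446, 2026.
\bibitem{ma} C. Ma, D. Kunin, L. Wu and L. Ying. Beyond the quadratic approximation: the multiscale structure of neural network loss landscapes. arXiv:2204.11326, 2022.
\bibitem{ms} I. Melbourne and A. M. Stuart. A note on diffusion limits of chaotic skew-product flows. \emph{Nonlinearity}, 24, 2011.
\bibitem{moh} A. Mohtashami, M. Jaggi and S. Stich. Special properties of gradient descent with large learning rates. arXiv:2205.15142, 2022.
\bibitem{ozgul} G. Ozgul, D. Herman, J. L. Kim, S. H. Sureshbabu and S. Chakrabarti. Learning rate decay can exponentially accelerate SGD for global optimization of nonconvex functions. arXiv:2611.12769, 2026.
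\bibitem{zlc} Y. Zhang, P. Liang and M. Charikar. A hitting time analysis of stochastic gradient Langevin dynamics. \emph{COLT}, 2017.
\end{thebibliography}

\end{document}
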